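\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pr}[1]{{\sf Pr}\left(#1\right)}
\newcommand{\E}{{\sf E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Gr}{\operatorname{Greedy}}

\begin{document}
\title{Finding Dense Subgraphs of $G(n,1/2)$ in Quantum Time $\sqrt n$:\\ Greedy Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
For several optimization problems on random graphs, no efficient algorithm is known to do asymptotically better than the greedy one. Cliques in $G(n,1/2)$ are the oldest example \cite{K}. Das Sarma, Deshpande and Kannan \cite{DDK} showed that greedy finds $2\log n$ vertices of edge density $0.951\ldots$, and asked whether a simple algorithm does better. In an $n\times n$ Gaussian matrix, greedy finds a $k\times k$ submatrix with average about $\frac43\sqrt{2\ln n/k}$ \cite{GL}. Bhamidi, Gamarnik and Gong \cite{BGG} proved that this is optimal for online algorithms, and conjectured the same for polynomial time. In this paper we prove that greedy is asymptotically optimal among \emph{all} algorithms with its running time, when time is measured on a quantum computer with oracle access to the input. With Grover search, greedy takes time $n^{1/2+o(1)}$. We show that no quantum algorithm with $n^{1/2+o(1)}$ queries improves the constant $0.951\ldots$, nor the constant $\frac43$ when $\Omega(\log n)\le k\le n^{o(1)}$. The algorithm may compute without limit between queries, and no hardness assumption is used. The questions about general polynomial time remain open.

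Both results are cases of one theorem. Take any objective that is a sum of bounded or subgaussian payoffs over the pairs of $k$ chosen vertices. Let $N\le n$ and $\Omega(\log N)\le k\le N^{o(1)}$. Then the best value attainable with $N^{1/2+o(1)}$ quantum queries is the value of one greedy pass over $N$ vertices, up to an additive $o(k^{3/2}\sqrt{\log N})$. This gives the first-order tradeoff between quantum time and density for all times up to $\sqrt n$. The reason is structural. An algorithm with $T$ queries cannot find a \emph{frozen} subgraph, meaning roughly one in which the edges at every vertex form an event much rarer than $1/T^2$. Two more consequences follow. Finding a given $k$-vertex graph of degeneracy $d$ in a large enough $G(n,1/2)$ takes $2^{d/2\pm O(\sqrt{k\log k})}$ quantum queries. And classical local search with $n^{o(1)}$ moves, each of which scans all the vertices, cannot beat greedy to first order.

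The analogue of our main theorem for classical queries is false. Greedy reads about $n$ entries and finds a clique of size $\log n$, but $n$ queries and unlimited computation give a clique of size about $\frac32\log n$ \cite{FGNRT}. Roy Choudhury and Rao \cite{RR} proved that $\frac32$ is optimal. For $2\log n$ vertices, Cs\'oka and Pongr\'acz \cite{CP} showed that linearly many classical queries cannot reach density $0.98226$. On the quantum side, Xin \cite{X} applied Grover search to the greedy clique algorithm and left the lower bound on $G(n,1/2)$ open. Gilani and Zhou \cite{GZ} proved superlinear lower bounds for the different problem of detecting a fixed subgraph in a worst-case input.

We write $\log$ for the logarithm to base $2$. The input has a vertex set $V$ of size $n$, and each pair $xy$ carries an independent uniform label $G_{xy}\in\Z_q$. The case $q=2$ is $G(n,1/2)$. A query maps $|x,y,c\rangle$ to $|x,y,c+G_{xy}\rangle$, and $T\ge1$ denotes the number of queries. A \emph{tuple} is an injection $z$ from a set of indices $\dom z\subseteq[k]$ to $V$, and $|z|=|\dom z|$. An algorithm outputs a tuple with domain $[k]$.

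An objective is given by payoffs $w_{ij}=w_{ji}:\Z_q\to\mathbb R$ such that $\E e^{\theta w_{ij}}\le e^{\theta^2/2}$ for all real $\theta$, where the label is uniform. This condition forces mean zero, and every mean-zero function with values in $[-1,1]$ satisfies it. We put
\[
W(z)=\sum_{i<j}w_{ij}(G_{z_iz_j}),\qquad w_z(i,B)=\sum_{j\in B\setminus\{i\}}w_{ij}(G_{z_iz_j}).
\]
For dense subgraphs, every payoff is $+1$ on an edge and $-1$ on a non-edge. Limits are taken as $N\to\infty$. We write $\Delta=\sqrt{k\ln N}$, and in Sections \ref{sec:algo} and \ref{sec:ub} we assume
\begin{equation}\label{eq:range}
k=\Omega(\log N),\qquad k\le N^{o(1)},\qquad q\le N^{o(1)}.
\end{equation}

Section \ref{sec:algo} analyzes the greedy algorithm. Section \ref{sec:frozen} proves that frozen subgraphs are hard to find, and Section \ref{sec:ub} deduces that greedy is optimal. Section \ref{sec:conc} lists open problems.

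\section{Algorithm for finding a subgraph of large payoff}
\label{sec:algo}

The algorithm in this section is that of \cite{DDK}, with general payoffs and with each maximum found by quantum search. To state its value, define
\[
g_i(B)=\inf_{\theta>0}\frac{\ln N+\kappa(\theta)}{\theta},\qquad\text{where}\quad \kappa(\theta)=\sum_{j\in B\setminus\{i\}}\ln\E e^{\theta w_{ij}}.
\]
Each term of $\kappa$ lies in $[0,\theta^2/2]$. Hence $g_i(B)$ is nondecreasing in $B$, and $0\le g_i(B)\le\sqrt2\,\Delta$. Let
\[
\Gr(N)=\max_{\prec}\ \sum_{i=1}^k g_i(\{j:j\prec i\}),
\]
where $\prec$ ranges over the linear orders of $[k]$. The best order does not depend on the input, so we build it into the algorithm.

\begin{framed}
\noindent{\sc Quantum greedy algorithm:}\\
Input: oracle access to $G$, and $N\le n$.\\
Output: a tuple $z$ with domain $[k]$.
\begin{enumerate}
\item Fix disjoint sets $V_1,\dots,V_k\subseteq V$ of size $\lfloor N/k\rfloor$.
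\item For each $i$, in the best order $\prec$, use quantum maximum finding to choose the vertex $z_i\in V_i$ that maximizes $w_z(i,\{j:j\prec i\})$. Break ties by vertex name.
\item Return $z$.
\end{enumerate}
\end{framed}

The next lemma is the usual Cram\'er estimate. Its first half is needed only in Section \ref{sec:ub}.

\begin{lemma}\label{lem:tail}
Fix $0<\eta<1$. Let $X$ be the sum over $j\in B\setminus\{i\}$ of the payoffs $w_{ij}$ at independent uniform labels, and let $g=g_i(B)$. For large $N$, uniformly in $i$ and $B$,
\[
\pr{X\ge g+\eta\Delta}\le N^{-1-\eta/2},\qquad \pr{X\ge g-3\eta\Delta}\ge N^{-1+\eta/2}.
\]
\end{lemma}
\begin{proof}
Let $g<g'<\min(2\Delta,g+\eta\Delta)$, and choose $\theta$ with $\ln N+\kappa(\theta)\le\theta g'$. Then $\theta\ge\ln N/(2\Delta)$. By Markov's inequality, the first probability is at most
\[
e^{\kappa(\theta)-\theta(g+\eta\Delta)}\le N^{-1-(g+\eta\Delta-g')/(2\Delta)}.
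\]
Now let $g'$ decrease to $g$.

For the second bound, put $I(\theta)=\theta\kappa'(\theta)-\kappa(\theta)$ and $\theta_0=\ln N/(\eta\Delta)=O(1)$. Let $\theta$ be the largest number in $(0,\theta_0]$ with $I(\theta)\le(1-\eta)\ln N$. If $\theta=\theta_0$, convexity gives $g\le\eta\Delta+\kappa'(\theta)$. Otherwise $I(\theta)=(1-\eta)\ln N$, which gives $\kappa'(\theta)\ge(1-\eta)g$. In both cases $\kappa'(\theta)\ge g-2\eta\Delta$.

Under the measure tilted by $e^{\theta X-\kappa(\theta)}$, the variable $X$ has mean $\kappa'(\theta)$ and variance at most $\sum_j\E[w_{ij}^2e^{\theta w_{ij}}]=O(k)$. So with tilted probability at least $1/2$ it is within $O(\sqrt k)=o(\Delta)$ of $\kappa'(\theta)$. The original probability of this event is at least $\frac12e^{-I(\theta)-O(\theta\sqrt k)}\ge N^{-1+\eta-o(1)}$.
\end{proof}

\begin{theorem}\label{thm:algo}
Assume \eqref{eq:range} and $n\ge N$. The algorithm uses $N^{1/2+o(1)}$ queries and gates, and with high probability $W(z)\ge\Gr(N)-o(k\Delta)$.
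\end{theorem}
\begin{proof}
First suppose that every maximum is found correctly. The choices made before step $i$ depend only on labels among the earlier sets $V_j$. So the scores of the vertices of $V_i$ are independent copies of $X$, with $B=\{j:j\prec i\}$. By Lemma \ref{lem:tail}, all of them are below $g_i(B)-3\eta\Delta$ with probability at most $\exp(-N^{\eta/2}/2k)$. A union bound gives $W(z)\ge\Gr(N)-3\eta k\Delta$ with high probability, for every fixed $\eta$.

The algorithm of D\"urr and H\o yer \cite{DH} finds the largest of $N$ values with $O(\sqrt N)$ evaluations and with probability at least $1/2$. We repeat it $O(\log N)$ times in each step, so that with high probability no step errs. An evaluation takes at most $2k$ queries. It takes $N^{o(1)}$ gates once the payoffs are rounded to multiples of $1/N$, and this rounding changes the bound above by $o(1)$.
\end{proof}

\section{Upper bound on the probability of finding a frozen subgraph}
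\label{sec:frozen}

Throughout this section $n$, $k$ and $q$ are arbitrary. We begin with the intuition. Grover search can find one vertex whose edges satisfy a condition of probability $1/T^2$. An algorithm can also store $T$ vertices and search among their tuples. Then each index has only $T$ candidates, but each edge serves two indices, so the limit is again $1/T^2$ per vertex. We must show that nothing does substantially better than these two strategies.

A \emph{database} $D$ is a subset of $V$ with an arbitrary label on each of its pairs. For $x\notin D$, let $D+x$ be the random database obtained by joining $x$ to $D$ with independent uniform labels. For a function $f$ of databases, write $\partial f=f(D+x)-f(D)$. Expectations and the norms $\|\cdot\|_s$ are over the new labels. We call $f$ \emph{monotone} if $\partial f\ge0$ always.

The first lemma contains all the quantum mechanics that we need. It applies Zhandry's compressed oracle \cite{Z} with one register for each vertex, rather than one for each edge. Commutator estimates for compressed oracles appear in \cite{DFMS}, and the hypothesis resembles the dual learning graph condition of \cite{BR}.

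\begin{lemma}\label{lem:potential}
Let $\phi$ be monotone with values in $[0,1]$ and $\phi(\emptyset)=0$. Suppose that $\|\partial\phi\|_2\le\sigma$ for all $D$ and $x$. If a $T$-query algorithm outputs a set $S$ of $k$ vertices, then
\[
\pr{\phi(G[S])=1}\le9\sigma^2(4T+k)^2.
\]
\end{lemma}
\begin{proof}
Give each vertex $x$ an independent uniform seed $s_x\in\Z_q^V$, and set $G_{xy}=s_x(y)+s_y(x)$. These labels are independent and uniform. Moreover, the labels at $x$ are independent and uniform given all the other seeds.

Keep $s_x$ in a register with basis $\Z_q^V\cup\{\bot\}$, initially in the uniform superposition $|+\rangle$ of all seeds. Defer the algorithm's measurements to the end. In the Fourier basis for $c$, a query is the diagonal operator $O$ that multiplies by $e^{2\pi\mathrm{i}cG_{xy}/q}$. We let $O$ act as the identity if either register holds $\bot$. Let $\psi_t$ be the joint state after $t$ queries. Measuring $\psi_T$ gives the true joint law of the output and the seeds.

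A basis state of the registers defines a database on the vertices that do not hold $\bot$. So $\phi$ is a diagonal operator, and it commutes with $O$. Let $e=|\bot\rangle-|+\rangle$, and let $C_x$ act on register $x$ as the unitary $I-ee^*$, which exchanges $|\bot\rangle$ and $|+\rangle$. Fix a basis state of the other registers. Then $\phi$ is a constant plus a diagonal operator $f$ with $f|\bot\rangle=0$ and $\|f|+\rangle\|\le\sigma$. Its commutator with $C_x$ is $e(fe)^*-(fe)e^*$. Hence
\[
\|\phi C_x-C_x\phi\|\le2\sqrt2\,\sigma\le3\sigma.
\]

Let $C=\prod_xC_x$ and $a_t=\|\phi C\psi_t\|$. Then $a_0=0$, and the algorithm's own unitaries do not change $a_t$. On the subspace where the pair $xy$ is queried, $COC=C_xC_yOC_xC_y$. These subspaces are orthogonal and invariant, so $a_{t+1}\le a_t+12\sigma$.

Finally apply $\prod_{x\in S}C_x$ to $C\psi_T$, controlled on the output $S$. The resulting state $\psi$ satisfies $\|\phi\psi\|\le3\sigma(4T+k)$. It differs from $\psi_T$ only by unitaries on registers outside $S$. So measuring $\psi$ gives the true law of $S$ and its seeds. By monotonicity, the measured database has $\phi=1$ whenever $\phi(G[S])=1$.
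\end{proof}

As a first application, $T$ queries cannot find a pattern that the first moment method excludes from a graph with somewhat more than $T^2$ vertices. The \emph{pattern} of a tuple is the list of labels on its pairs.

\begin{lemma}\label{lem:first}
Let $\tau\ge2$. For each nonempty $A\subseteq[k]$, declare at most a $(2k^2\tau^2)^{-|A|}$ fraction of the patterns on $A$ to be bad. The probability that some restriction of the output of a $T$-query algorithm has a bad pattern is $O(k^2T^2/\tau^2)$.
\end{lemma}
\begin{proof}
If $\dom z\subseteq A$, let $\beta_A(z)$ be the probability that a uniform completion of the pattern of $z$ to $A$ is bad. Define
\[
\Gamma(D)=\sum_{A\ne\emptyset}\ \sum_{z\text{ in }D,\ \dom z\subseteq A}(k\tau^2)^{|A|-|z|}\beta_A(z).
\]
The empty tuple is included, and $\Gamma(\emptyset)\le\sum_{A\ne\emptyset}(2k)^{-|A|}\le1$. A new vertex extends $z$ in at most $k$ ways, and each extension has expected $\beta_A$ equal to $\beta_A(z)$. So $\E\,\partial\Gamma\le\Gamma(D)/\tau^2$.

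Let $\phi=\min(1,\Gamma-\Gamma(\emptyset))$, which is $1$ on any database containing a bad pattern. If $\phi(D)=1$ then $\partial\phi=0$. Otherwise $\E(\partial\phi)^2\le\E\,\partial\Gamma\le2/\tau^2$. Apply Lemma \ref{lem:potential}.
\end{proof}

This lemma only recovers the existence threshold on $T^2$ vertices. To reach the greedy threshold we need a finer notion. For each $i\in[k]$ and $B\subseteq[k]$, fix an arbitrary \emph{test} $\mathcal T_{i,B}\subseteq\Z_q^{B\setminus\{i\}}$ of density at most $p$. Also fix integers $0\le h<u\le k$.
\begin{itemize}
\item In a tuple $z$ with $B\cup\{i\}\subseteq\dom z$, the index $i$ is \emph{pinned by $B$} if $(G_{z_iz_j})_{j\in B\setminus\{i\}}\in\mathcal T_{i,B}$.
\item A tuple with domain $B$ is a \emph{base} if all but at most $h$ of its indices are pinned by $B$.
\item A tuple with domain $A$ is \emph{frozen} if $|A|\ge u$ and, for every $U\subseteq A$ of size $u$, all but at most $h$ indices of $A$ are pinned by $A\setminus U$.
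\end{itemize}
For $\tau\ge2$ put
\[
M=\left(2^{11}qk^4\log^2\tau\right)^k\tau^h.
\]
The next lemma is the main step. A database of $\tau$ vertices has about $\tau^k$ tuples, but the lemma will show that an algorithm with far fewer than $\tau$ queries can make at most $M$ of them bases. We consider all roots at once in order to obtain spread families, as in the sunflower lemma \cite{ALWZ}. The moment computation follows \cite{JOR}.

\begin{lemma}\label{lem:bases}
Suppose $p\tau^2\le1$. There is a monotone function $\Psi$ with $\Psi(\emptyset)=1$ such that, whenever $\Psi(D)\le2$,
\begin{enumerate}
\item[(a)] $D$ contains at most $M$ bases, and
\item[(b)] $\|\partial\Psi\|_2\le48k^2(\log\tau)/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lceil3k\log\tau\rceil\le4k\log\tau$ and $b=1/(32qk^2m^2)$.

Fix $B\subseteq[k]$, and consider only tuples with domain inside $B$. For each $i\in B$ choose a function on $\Z_q^{B\setminus\{i\}}$ that has mean $1$, is at least $1/2$ everywhere, and is at least $1/(2p)$ on $\mathcal T_{i,B}$. For $i\in\dom z$, let $\Lambda_i(z)$ be the conditional mean of this function given the coordinates $G_{z_iz_j}$, $j\in\dom z\setminus\{i\}$. For a tuple $r$, called the root, and an extension $z\supseteq r$, define
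\[
\omega_i(z)=\min\Big(b,\frac{\sqrt{\Lambda_i(z)}}{\tau}\Big),\qquad
\wt_r(z)=\prod_{i\in\dom z\setminus\dom r}\omega_i(z),\qquad
Z_r=\sum_{z\supseteq r,\ z\text{ in }D}\wt_r(z).
\]
All of these depend on $B$. The term $z=r$ shows that $Z_r\ge1$. Now set
\[
\Psi(D)=2^{-k}\sum_{B\subseteq[k]}\ \sum_{r\text{ in }D,\ \dom r\subseteq B}\tau^{-|r|}Z_r^m.
\]
This function is monotone and $\Psi(\emptyset)=1$. Suppose that $\Psi(D)\le2$. Then $Z_r^m\le2^{k+1}\tau^k$, so
\begin{equation}\label{eq:Z}
Z_r\le2\quad\text{for all $B$ and $r$.}
\end{equation}
In a base with domain $B$, a pinned index has $\omega_i=b$, and every index has $\omega_i\ge b/\tau$. So the base contributes at least $b^k\tau^{-h}$ to $Z_\emptyset$. Summing over $B$, there are at most $2^{k+1}b^{-k}\tau^h\le M$ bases. This proves (a).

For (b), fix $B$ and $r$, and condition on the labels between $x$ and the vertices of $r$. For $z\supseteq r$ let $I_z$ be the set of vertices of $z$ outside $r$. Suppose that each $\xi_z\ge0$ is a function of the labels between $x$ and $I_z$, with mean at most $1$. We claim that
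\begin{equation}\label{eq:moment}
\Big\|\sum_z\wt_r(z)\xi_z\Big\|_{2m}\le\Big(1+\frac1{4m}\Big)Z_r.
\end{equation}
Let $Q$ be a set of vertices outside $r$. There are at most $k^{|Q|}$ ways to give them indices. Each way yields a larger root $r^*$, with $\wt_r(z)\le b^{|Q|}\wt_{r^*}(z)$ for $z\supseteq r^*$. By \eqref{eq:Z}, the tuples with $Q\subseteq I_z$ therefore have total weight at most $2(kb)^{|Q|}$. For any set $J$ of at most $2mk$ vertices, summing over the possible values $Q$ of $I_z\cap J$ gives
\[
\sum_z\wt_r(z)q^{|I_z\cap J|}\le Z_r+2\left((1+qkb)^{2mk}-1\right)\le\Big(1+\frac1{4m}\Big)Z_r.
\]
Now expand the $2m$-th power in \eqref{eq:moment} as a sum over $z^1,\dots,z^{2m}$. Let $J=I_{z^1}\cup\dots\cup I_{z^{l-1}}$. Given the labels between $x$ and $J$, the mean of $\xi_{z^l}$ is at most $q^{|I_{z^l}\cap J|}$. Summing out $z^{2m},\dots,z^1$ in turn proves the claim.

Next consider the tuples in which $x$ receives an index $j\in B\setminus\dom r$. Write $r_j$ and $z'$ for the extensions of $r$ and $z$ by $j\mapsto x$, where $j\notin\dom z$. For $i\in\dom z$, the ratio $\Lambda_i(z')/\Lambda_i(z)$ depends only on $G_{xz_i}$ and has mean $1$. Let $\pi_z$ be the product of these ratios over those $i\in\dom z\setminus\dom r$ with $\omega_i(z)<b$. The other factors $\omega_i$ equal $b$ and cannot increase, so
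\[
\wt_{r_j}(z')\le\wt_r(z)\sqrt{\pi_z}.
\]
Also let $\nu_z=\Lambda_j(z')/\Lambda_j(r_j)$. Under our conditioning, $\pi_z$ and $\nu_z$ are functions of the labels between $x$ and $I_z$, and both have mean $1$. By Cauchy--Schwarz, $\sqrt{\pi_z}$ and $\sqrt{\pi_z\nu_z}$ have mean at most $1$. So \eqref{eq:moment} applies to both of
\[
Y_j=\sum_{z:\,j\notin\dom z}\wt_r(z)\sqrt{\pi_z},\qquad Y_j'=\sum_{z:\,j\notin\dom z}\wt_r(z)\sqrt{\pi_z\nu_z}.
\]
Since $\wt_r(z')=\omega_j(z')\wt_{r_j}(z')$, we obtain
\[
Z_{r_j}(D+x)\le Y_j,\qquad \partial Z_r\le b\sum_jY_j,\qquad \partial Z_r\le\frac1\tau\sum_j\sqrt{\Lambda_j(r_j)}\,Y_j'.
\]
The first bound gives $\|Z_{r_j}(D+x)^m\|_2\le2Z_r^m$. The other two, with H\"older's inequality, give
\begin{align*}
\|\partial(Z_r^m)\|_2&\le m\,\|\partial Z_r\|_{2m}\,\|Z_r+\partial Z_r\|_{2m}^{m-1}\\
&\le m\cdot\frac{2Z_r}{\tau}\sum_j\sqrt{\Lambda_j(r_j)}\cdot\big((1+2kb)Z_r\big)^{m-1}
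\ \le\ \frac{4mZ_r^m}{\tau}\sum_j\sqrt{\Lambda_j(r_j)}.
\end{align*}
Now remove the conditioning. Since $\E\Lambda_j(r_j)=1$, we get $\|\partial(Z_r^m)\|_2\le4mkZ_r^m/\tau$. Every new root is some $r_j$, and it carries an extra factor $1/\tau$ in $\Psi$. By the triangle inequality,
\[
\|\partial\Psi\|_2\le\frac{4mk+2k}{\tau}\,\Psi(D)\le\frac{12mk}{\tau}.\qedhere
\]
\end{proof}

A frozen tuple consists of a base and many further pinned vertices. Each of these costs a factor $p\tau^2$, and together they use up the $M$ bases. This last stage resembles the multicollision bound of \cite{LZ}.

\begin{theorem}\label{thm:frozen}
Suppose that $\tau\ge2$ and $M(p\tau^2)^{u-h}\le1$. For every $n$ and every choice of tests, the probability that the output of a $T$-query quantum algorithm has a frozen restriction is $O(k^6T^2\log^2\tau/\tau^2)$.
\end{theorem}
\begin{proof}
The hypothesis implies $p\tau^2\le1$, so we may take $\Psi$ from Lemma \ref{lem:bases}. Given a linear order on $D$, a \emph{chain of length $l$} is a base, with some domain $B$, together with an extension of it by $l$ indices. We require that each added index is pinned by $B$ and that its vertex comes after all the vertices of the base. Let $c_l$ be the number of such chains, let $M_l=M(p\tau^2)^l$, and define
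\[
\Phi(D)=\min_{\text{orders of }D}\ \sum_{l=1}^{u-h}\frac{c_l}{M_l},\qquad \phi=\min(1,\ \Psi-1+\Phi).
\]
An order of $D+x$ restricts to an order of $D$, so $\Phi$ and $\phi$ are monotone. Also $\phi(\emptyset)=0$.

Suppose that $D$ contains a frozen tuple with domain $A$. Given any order, let $U$ index the last $u$ vertices of this tuple. Its restriction to $A\setminus U$ is a base, and at least $u-h$ indices of $U$ are pinned by $A\setminus U$. So $c_{u-h}\ge1\ge M_{u-h}$, and $\phi(D)=1$.

It remains to bound $\partial\phi$, and we may assume $\phi(D)<1$. Then $\Psi(D)\le2$, and in the best order $c_l\le M_l$ for all $0\le l\le u-h$. Put $x$ last in this order. A new chain of length $l\ge1$ must have $x$ among its added vertices. So it arises from an old chain of length $l-1$, one of at most $k$ indices for $x$, and an event of probability at most $p$. Therefore
\[
\E\,\partial\Phi\le\sum_{l=1}^{u-h}\frac{kpM_{l-1}}{M_l}\le\frac{k^2}{\tau^2}.
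\]
Since $0\le\partial\phi\le\partial\Psi+\min(1,\partial\Phi)$, we have $\|\partial\phi\|_2\le\|\partial\Psi\|_2+k/\tau\le49k^2(\log\tau)/\tau$. Apply Lemma \ref{lem:potential}.
\end{proof}

Recall that the degeneracy of a graph is the largest minimum degree of any of its subgraphs.

\begin{corollary}\label{cor:degeneracy}
Let $F$ be a graph with $k\ge2$ vertices and degeneracy $d$. Finding a copy of $F$ in $G(n,1/2)$ with probability at least $1/2$ requires $T\ge2^{d/2-O(\sqrt{k\log k})}$ quantum queries. If $n\ge4k^22^d$, then $2^{d/2}k^{O(1)}$ queries suffice.
\end{corollary}
\begin{proof}
Take $h=0$, $u=\lceil\sqrt{18k\log k}\rceil$, $p=2^{u-d}$ and $\tau=2^{d/2-u}$. We may assume $\tau\ge2$. If $i$ has at least $d-u$ neighbors of $F$ in $B$, let $\mathcal T_{i,B}$ require an edge to each of them. Otherwise let $\mathcal T_{i,B}$ be empty. A copy of $F$, restricted to a subgraph of minimum degree $d$, is then frozen. Also $M\le k^{18k}\le2^{u^2}=(p\tau^2)^{-u}$, so Theorem \ref{thm:frozen} applies.

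For the algorithm, order $F$ so that each vertex has at most $d$ earlier neighbors. Find each vertex by Grover search in its own set of $4k2^d$ candidates. Some set lacks a suitable candidate with probability at most $ke^{-4k}$.
\end{proof}

\section{Upper bound on the payoff found by any quantum algorithm}
\label{sec:ub}

We now show that Theorem \ref{thm:algo} is best possible. The bound does not depend on $n$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. For every $n$, every objective and every quantum algorithm with $T\le N^{1/2+o(1)}$ queries, with high probability the output satisfies
\[
W(z)\le\Gr(N)+o(k\Delta).
\]
\end{theorem}
\begin{proof}
Fix $0<\eta<1$. Let $\mathcal T_{i,B}$ be the test $w_z(i,B)\ge g_i(B)+\eta\Delta$. By Lemma \ref{lem:tail} we may take
\[
p=N^{-1-\eta/2},\qquad\tau=N^{1/2+\eta/8},\qquad u=\lfloor\eta^3k/512\rfloor,\qquad h=\lfloor\eta u/16\rfloor.
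\]
Then $(p\tau^2)^{u-h}\le N^{-\eta u/8}$ and $M\le N^{\eta u/16+o(k)}$. Since $u=\Theta(k)$, Theorem \ref{thm:frozen} applies. With high probability, $z$ has no frozen restriction.

Also with high probability, all nonempty $P,U\subseteq[k]$ satisfy
\begin{equation}\label{eq:disc}
\sum_{i\in P}w_z(i,U)\le4\sqrt{|P|\,|U|\,|P\cup U|\ln N}.
\end{equation}
Indeed, for a uniform pattern the left side is a combination of independent payoffs whose squared coefficients sum to at most $2|P||U|$. So \eqref{eq:disc} fails with probability at most $N^{-4|P\cup U|}$. At most $3^{|A|}$ pairs $(P,U)$ have a given union $A$, and $3N^{-4}\le(2k^2\tau^2)^{-1}$. Hence Lemma \ref{lem:first} applies.

Assume that both events hold. We claim that every $A\subseteq[k]$ with $|A|\ge u$ contains an index $i$ with
\begin{equation}\label{eq:peel}
w_z(i,A)<g_i(A)+2\eta\Delta.
\end{equation}
Suppose not. The restriction of $z$ to $A$ is not frozen. So there are $U,P\subseteq A$, with $|U|=u$ and $|P|=h+1\le u$, such that no index of $P$ is pinned by $A\setminus U$. Since $g_i(A\setminus U)\le g_i(A)$, each $i\in P$ has
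\[
w_z(i,U)=w_z(i,A)-w_z(i,A\setminus U)>\eta\Delta.
\]
Now \eqref{eq:disc} gives $|P|\eta\Delta<4u\sqrt{2|P|\ln N}$, that is, $|P|\eta^2k<32u^2$. As $|P|>\eta u/16$, we get $u>\eta^3k/512$. This contradiction proves the claim.

Start from $A=[k]$ and remove indices satisfying \eqref{eq:peel}, one at a time, until fewer than $u$ remain. Order $[k]$ by listing the remaining indices first, followed by the removed ones in reverse order of removal. This order shows that the terms $g_i(A)$ of the removed indices sum to at most $\Gr(N)$. By \eqref{eq:disc} with $P=U$, the pairs of remaining indices contribute at most $2\sqrt{u^3\ln N}\le\eta k\Delta$ to $W(z)$. Hence $W(z)\le\Gr(N)+3\eta k\Delta$, and $\eta$ was arbitrary.
\end{proof}

We now specialize to dense subgraphs. Let $H$ be the binary entropy function, and let $H^{-1}$ take values in $[0,1/2]$. For $\alpha\ge1$ define
\[
\rho(\alpha)=1-\frac2{\alpha^2}\int_1^\alpha x\,H^{-1}\Big(1-\frac1x\Big)dx.
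\]
The value $\rho(2)=0.951\ldots$ is the constant of \cite{DDK}.

\begin{corollary}\label{cor:dense}
Let $n\ge N$. The largest density of a $k$-vertex subgraph of $G(n,1/2)$ that can be found with high probability in quantum time $N^{1/2+o(1)}$, or with that many quantum queries, is
\begin{enumerate}
\item[(a)] $\rho(\alpha)+o(1)$, if $k=\lfloor\alpha\log N\rfloor$ for a fixed $\alpha\ge1$;
\item[(b)] $\frac12+\left(\frac23+o(1)\right)\sqrt{2\ln N/k}$, if $k/\log N\to\infty$ and $k\le N^{o(1)}$.
\end{enumerate}
In particular, for $2\log n$ vertices and time $n^{\delta+o(1)}$ with fixed $0<\delta\le1/2$, it is $\rho(1/\delta)+o(1)$.
\end{corollary}
\begin{proof}
The density is $\frac12+W(z)/(k(k-1))$. If $|B\setminus\{i\}|=j$, then $\kappa(\theta)=j\ln\cosh\theta$. Legendre duality gives $g_i(B)=j$ for $j\le\log N$, and
\[
g_i(B)=j\Big(1-2H^{-1}\Big(1-\frac{\log N}{j}\Big)\Big)\qquad\text{for }j>\log N.
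\]
The last expression is $(1+o(1))\sqrt{2j\ln N}$ when $j/\log N\to\infty$. Sum over $0\le j<k$ and apply Theorems \ref{thm:algo} and \ref{thm:main}.
\end{proof}

The next bound is attained by the greedy algorithm of \cite{GL,BGG}, run with quantum maximum finding.

\begin{corollary}\label{cor:gauss}
Let $\Omega(\log n)\le k\le n^{o(1)}$. Suppose that a quantum algorithm makes $n^{1/2+o(1)}$ queries, of any finite precision, to an $n\times n$ matrix of independent standard Gaussians, and outputs a $k\times k$ submatrix. With high probability the average of this submatrix is at most $\left(\frac43+o(1)\right)\sqrt{2\ln n/k}$.
\end{corollary}
\begin{proof}
Fix $\eta>0$. Split $\mathbb R$ into $q$ intervals of equal Gaussian measure. An entry is determined by its interval, which we take as its label, and by its quantile within the interval, which is independent of the label. Once the quantiles are fixed, two label queries simulate a query to an entry. Write each entry as $w+\xi$, where $w$ is its conditional mean given the label. By Jensen's inequality, $w$ is a valid payoff.

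As $q\to\infty$, the remainder $\xi$ tends to $0$ in probability and its exponential moments stay bounded. Take $\theta=(3/\eta)\sqrt{\ln n/k}=O(1)$. For a large constant $q$ we then have
\[
\E e^{\theta\xi}\le1+\tfrac12\theta^2\,\E\big[\xi^2e^{\theta|\xi|}\big]\le e^{\eta^2\theta^2/18}.
\]
So the remainders in a given submatrix sum to more than $\eta k^{3/2}\sqrt{\ln n}$ with probability at most $n^{-5k/2}$. With high probability this happens for none of the at most $n^{2k}$ submatrices.

Now apply Theorem \ref{thm:main} with $N=n$, with $V$ the set of rows and columns, and with $k$ row indices and $k$ column indices. Pairs of vertices on the same side get dummy labels, and pairs of indices on the same side get payoff $0$. An index preceded by $j$ indices of the other side has $g_i\le\sqrt{2j\ln n}$. Write $\sqrt j=\gamma_1+\dots+\gamma_j$, where $\gamma_a=\sqrt a-\sqrt{a-1}$ is decreasing. In any order, the $a$-th row and the $a'$-th column contribute either $\gamma_a$ or $\gamma_{a'}$ to the sum of these square roots. Hence
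\[
\Gr(n)\le\sqrt{2\ln n}\sum_{a,a'\le k}\gamma_{\min(a,a')}=\left(\tfrac43+o(1)\right)k^{3/2}\sqrt{2\ln n}.\qedhere
\]
\end{proof}

The theorem also limits a natural class of classical algorithms. A \emph{scanning algorithm} keeps a list of vertices, initially empty. In each round it chooses a score function, using its own randomness and the labels among the listed vertices. The score of a vertex may depend in any way on its name and on its labels to the list. The algorithm then appends the vertex of $V$ with the highest score, breaking ties by name. At the end it uses the labels among the listed vertices to output a tuple from the list. This class includes local search by swaps, tabu search and restarts. Adding Gumbel noise to the scores shows that it also includes heat-bath dynamics under any temperature schedule.

\begin{corollary}\label{cor:scan}
Assume \eqref{eq:range} with $N=n$. With high probability, a scanning algorithm with $R\le n^{o(1)}$ rounds has $W(z)\le\Gr(n)+o(k\Delta)$. In particular, it does not find $2\log n$ vertices of density $\rho(2)+\epsilon$ in $G(n,1/2)$, for any fixed $\epsilon>0$.
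\end{corollary}
\begin{proof}
Quantum maximum finding simulates the algorithm with $O(R^2\sqrt n\log n)$ queries and error probability $o(1)$. Apply Theorem \ref{thm:main}.
\end{proof}

No argument that only counts queries can show that greedy is optimal beyond the exponent $1/2$. To see this, fix $0<\epsilon\le1/4$ and follow the strategy of \cite{FGNRT}. Build a clique of size $(1-\epsilon)\log n$ greedily, list its roughly $n^\epsilon$ common neighbors by Grover search, and query all pairs among them. This takes at most $n^{1/2+\epsilon}$ queries. An exhaustive search among these neighbors, which takes superpolynomial time, then extends the clique to size $(1+\epsilon-o(1))\log n$.

\section{Conclusions}
\label{sec:conc}

Can a polynomial time algorithm beat density $\rho(2)$ on $2\log n$ vertices? By Theorem \ref{thm:main}, an improvement by a constant needs $n^{1/2+\Omega(1)}$ quantum queries. What is the best density with $n^\delta$ quantum queries when $1/2<\delta<2$?

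Can the loss in Corollary \ref{cor:degeneracy} be reduced to a polynomial in $k$? What happens when $k$ is a fixed power of $n$? Finally, Lemma \ref{lem:bases} uses the fact that each label is shared by exactly two vertices. What is the right statement for hypergraphs and tensors?

\end{document}
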